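# Gaussian approximation in spatio-temporal quantile regression: a correction and an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb, Neves and Roy (2024) state a Gaussian approximation for a kernel estimator of conditional geometric quantiles when the number of locations grows with the number of time points. We show that their theorem cannot be proved, as printed, in a non-vacuous form. Two of its kernel requirements are incompatible, and the conclusion is false whichever of them is relaxed. We then prove a corrected theorem with the same estimator, normalisation and form of conclusion. The Gaussian parameters are changed, and conditions on the scale of the model and on the effective sample size are added. The proof rests on a small-ball estimate, an inequality for spatial signs, convexity and Lindeberg's replacement method. It needs only two moments of the errors and gives an explicit error bound at every normalisation.

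**KEY WORDS AND PHRASES:** Bahadur representation, convexity, geometric quantiles, increasing dimension, kernel regression.

**MSC2020 SUBJECT CLASSIFICATIONS:** Primary 62G08, 62G20; secondary 60F05, 62M30.

## 1 Introduction

When a quantity such as electricity demand is recorded at many sites over time, its conditional mean says little about unusually high values. Quantile regression (Koenker and Bassett, 1978) addresses this for one site, and the geometric quantiles of Chaudhuri (1996) allow all sites to be treated together. Deb, Neves and Roy (2024), henceforth DNR, estimate conditional geometric quantiles with a matrix-valued kernel. Their main result, Theorem 4.2, asserts that the estimator is approximately Gaussian as the numbers of sites and time points both diverge.

Two strands of earlier work bear on this assertion. The first keeps the response space fixed. Linear representations for kernel estimators are due to Cheng and De Gooijer (2007) for vector responses, and Chowdhury and Chaudhuri (2019) develop the asymptotic theory for functional responses. For the spatial median, Möttönen et al. (2010) give a short proof of normality by convexity, in the tradition of Pollard (1991) and Hjort and Pollard (1993).

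The second strand lets the dimension grow but concerns the unconditional median. It includes expansions under spherical or elliptical symmetry (Zou et al., 2014; Li and Xu, 2022) and deviation bounds based on small-ball probabilities (Minsker and Strawn, 2024). The closest work in method is Kuchibhotla (2018), who obtains consistency and linearity together from one deterministic inequality. That inequality requires a differentiable estimating function, whereas ours is discontinuous at the observations.

The only argument we know for DNR's theorem is their own. It combines a separate consistency theorem, sub-Gaussian concentration, a bound on third derivatives, a net over quantile directions and two applications of the martingale central limit theorem of Belloni and Oliveira (2018). It also replaces each response by its conditional mean inside a nonlinear function. This step is not valid, and the Gaussian law it produces is wrong.

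In this paper, therefore, **we do not prove DNR's theorem as printed. We refute it and prove a corrected version.** The corrected version uses the actual moments of the gradient and Hessian, and requires two conditions that DNR do not state, (B1) and (B2) below. It retains matrix-valued kernels, dependent covariates and uniformity in the quantile direction. It dispenses with sub-Gaussian tails and with the assumption that the data avoid the parameter set.

Our proof uses none of the tools in DNR's argument. Conditioning on the covariates makes the observations independent, so no martingale limit theory is needed. A Taylor bound valid for all subgradients gives consistency and linearity in one step. Uniformity is automatic, because the constants depend on the quantile direction only through its length. The convexity step adapts the idea of Hjort and Pollard (1993) and Kuchibhotla (2018), and other borrowed devices are credited where they occur.

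Sections 2 and 3 describe the model and the estimator. Section 4 states the corrected theorem and Section 5 the counterexample. All proofs are collected in Section 6.

## 2 Spatio-temporal model and conditional quantiles

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A process is observed at times $t_1,\dots,t_n$ and sites $s_1,\dots,s_p$, where $p=p_n$. Let $Y_i=(Y(t_i,s_j))_{j\le p}$, and let $X_i=X(t_i)\in\chi\subseteq\mathbb R^d$ be the covariate. DNR's model is

$$
Y_i=\mu(X_i)+\Sigma^{1/2}(X_i)\,\xi_i. \tag{2.1}
$$

The entries $\xi_{ij}$ are independent and have a common fixed density with mean zero and variance one. Independence over time is used in DNR's Appendix A, and we take it as part of the model. The positions of the times and sites play no further role.

Fix $x\in\chi$, and define $Y_0$ by (2.1) with $X_0=x$. For $|u|<1$, the conditional $u$-quantile is

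$$
q_0=Q(u,x)\in\arg\min_{q\in\mathbb R^p}\mathbb E\{|Y_0-q|+\langle u,Y_0-q\rangle\}.
$$

The symbols $\mathbb P_X$, $\mathbb E_X$ and $\mathrm{Cov}_X$ indicate conditioning on all the covariates.

## 3 Kernel estimation of spatio-temporal quantiles

Let $K_i=K(x,X_i)$ be $p\times p$ kernel matrices with bandwidth $b=b_n$. The estimator $\hat q$ is any measurable minimiser over $\mathbb R^p$ of the convex function

$$
M(q)=\sum_{i=1}^n\{|K_i(Y_i-q)|+\langle u,K_i(Y_i-q)\rangle\}. \tag{3.1}
$$

The following assumptions are all implied by those of DNR. The numbering is ours.

- **(A1)** The covariates are independent of the errors.
- **(A2)** Each $K_i$ is either zero or symmetric positive definite with condition number at most a constant $\kappa$.
- **(A3)** $p\le n$ and $\log n=O(p)$.
- **(A4)** $pb\le 1\le p^{3/2}b$ for all large $n$.

Assumption (A1) is part of DNR's (A1), and (A2) follows from their (A3) and (B3). Assumption (A3) comes from the setup of their Theorem 4.1. Assumption (A4) weakens their conditions $pb\to0$ and $p^{9/8}b\to\infty$.

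### 3.1 The kernel and its effective sample size

Multiplying all the $K_i$ by one positive number does not change $\hat q$. We therefore discard the zero matrices and rescale the others so that the weights $k_i=\|K_i\|$ sum to one. The *effective sample size* is $N=1/\max_i k_i\le n$, and

$$
\kappa^{-1}k_i|v|\le|K_iv|\le k_i|v|,\qquad \sum_i k_i^2\le N^{-1},\qquad \sum_i k_i^3\le N^{-2}. \tag{3.2}
$$

If every $K_i$ vanishes, we set $N=0$ and make no assertion for those covariate values.

Serial dependence in the covariates matters only for the size of $N$. The next lemma serves to verify our condition on $N$, and is not used in proving Theorem 4.2.

**Lemma 3.1.** *Let $b\to0$ and $nb^d\to\infty$. Suppose that, before rescaling, $\|K(x,y)\|\le C_1$ for all $y$ and $\|K(x,y)\|\ge c_1$ when $|y-x|\le c_1b$, with constants $c_1,C_1>0$. Suppose also that on a fixed neighbourhood of $x$ the conditional density of $X_i$ given the past is at least $\pi_i\ge0$, where $n^{-1}\sum_i\pi_i$ converges in probability to a positive constant. Then $\mathbb P(N\ge cnb^d)\to1$ for some $c>0$.*

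The density condition holds for i.i.d. covariates whose density is continuous and positive at $x$. By the ergodic theorem, it also holds when the $\pi_i$ are stationary and ergodic with positive mean.

### 3.2 Key properties of the estimating equation

For $z\ne0$, the gradient and Hessian of the Euclidean norm are

$$
U(z)=\frac z{|z|},\qquad V(z)=\frac{I-U(z)U(z)^\top}{|z|}.
$$

We set both to zero at the origin. Away from the observations, $M$ has gradient

$$
S(q)=\sum_i K_i\{U(K_i(q-Y_i))-u\}.
$$

If $|u|\le1-\varepsilon$, then (3.2) gives

$$
M(q)\ge\varepsilon\kappa^{-1}\sum_i k_i(|q|-|Y_i|),\qquad M(0)\le2\sum_i k_i|Y_i|. \tag{3.3}
$$

Thus $M$ and $\mathbb E_XM$ attain their minima. Let $q_*$ minimise $\mathbb E_XM$. This is the usual kernel-smoothed version of the target $q_0$. Since $M$ is Lipschitz, dominated convergence permits differentiation under the expectation whenever the responses have no atoms. In that case

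$$
\mathbb E_XS(q_*)=0,\qquad \mathbb E\,U(q_0-Y_0)=u. \tag{3.4}
$$

The next lemma replaces all estimates of third derivatives. Inequalities of this kind are familiar from the theory of the spatial median (see Möttönen et al., 2010). We need a version that includes the point where the norm is not differentiable.

**Lemma 3.2.** *Let $z\ne0$ and $w\in\mathbb R^p$, and let $g$ be any subgradient of $|\cdot|$ at $z+w$. Then*

$$
|g-U(z)|\le\frac{2|w|}{|z|},\qquad |g-U(z)-V(z)w|\le\frac{4|w|^2}{|z|^2}.
$$

## 4 Asymptotic results

Let $\mathcal H$ be the class of three times differentiable functions $h:\mathbb R^p\to\mathbb R$ for which $|h|$ and the operator norms of the first three derivatives are at most one. Let $\mathcal B_p$ be compact subsets of the open unit ball. DNR's conclusion has the form

$$
\sup_{u\in\mathcal B_p}\ \sup_{h\in\mathcal H}\left|\mathbb E_Xh\!\left(\frac{\hat q-q_0}{pb}\right)-\mathbb E_Xh(-\Psi^{-1}Z)\right|\xrightarrow{P}0,\qquad Z\sim\mathcal N(\eta,\Omega), \tag{4.1}
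$$

where $\eta$, $\Omega$ and $\Psi$ depend on $u$ and the covariates.

We have made two conventions explicit. First, DNR put no common bound on the members of $\mathcal H$. Without one, the supremum can only be zero or infinite. Second, we take expectations conditionally, since the parameters are random. The unconditional version of our result follows by bounded convergence.

### 4.1 Assumptions

Put $\varepsilon_n=1-\max_{u\in\mathcal B_p}|u|$. The following conditions are additional to DNR's. The third is optional and is used only to evaluate the parameters at $q_0$ instead of $q_*$.

- **(B1)** For a constant $C_0$ and all $y\in\chi$, we have $|\mu(y)|^2+\operatorname{tr}\Sigma(y)\le C_0p$ and $\Sigma(y)\succeq C_0^{-1}I$.
- **(B2)** $\varepsilon_n^{12}Nb\to\infty$ in probability.
- **(B3)** $K_i=k_iI$, with $k_i=0$ when $|X_i-x|>b$. Moreover $b=o(\varepsilon_n^{12})$, and for all $y\in\chi$,
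$$
\omega(y):=|\mu(y)-\mu(x)|+\|\Sigma^{1/2}(y)-\Sigma^{1/2}(x)\|_F\le C_0\sqrt p\,|y-x|.
$$

Assumption (B1) holds if the means and variances at the sites are bounded and the covariance has a nugget. It allows strong spatial correlation, since the largest eigenvalue of $\Sigma$ may be of order $p$. It also implies that the responses have densities, so (3.4) applies.

To interpret (B2), suppose that $\varepsilon_n$ is bounded away from zero. In the setting of Lemma 3.1, it then suffices that $nb^{d+1}\to\infty$. For $d\le2$, this follows from DNR's requirement $nb^3\to\infty$. If the kernel eigenvalues are bounded away from zero and infinity, as DNR's Section 3.2 suggests, then $N$ is of order $n$ and (B2) follows for every $d$. Some condition on $N$ is needed in general. For example, with $d=6$, $b=n^{-1/5}$ and a bounded covariate density, a window of radius $b$ is empty with probability tending to one.

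### 4.2 Asymptotic distribution

Throughout this subsection, $q$ denotes either $q_*$ or $q_0$. Fix any $\delta>0$ and define

$$
H=\sum_i K_iV(K_i(q-Y_i))K_i\,\mathbf 1\{|q-Y_i|>\delta\},\qquad \Psi=\mathbb E_XH. \tag{4.2}
$$

The indicators ensure integrability. If the data stay more than $\delta$ away from $q$, as in DNR's (A2), then $H$ is exactly the Hessian of $M$. We also write

$$
\beta=|\mathbb E_XS(q)|,\qquad \tau=p\,(N^{-1}+\beta^2).
$$

By (3.4), $\beta=0$ when $q=q_*$.

The bounds below hold for all $n\ge n_0$, all covariate values with $N>0$, all $\varepsilon\in(0,1]$ and all $|u|\le1-\varepsilon$. The threshold $n_0$ and the positive constants $c,C$ depend only on $\kappa$, $C_0$, $\delta$, the error density and the constant in (A3).

**Proposition 1.** *Under (A1)–(A3) and (B1), the following hold.*

- **(P1)** *With $\sigma=c\sqrt p$, we have $\mathbb P_X(|Y_i-y|\le\sigma)\le n^{-2}$ for all $y\in\mathbb R^p$ and $0\le i\le n$.*
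- **(P2)** *With $\lambda=c\varepsilon^3/\sqrt p$, we have $\Psi\succeq\lambda I$.*
- **(P3)** *$\mathbb E_X\|H-\Psi\|_F^2\le C/N$.*
- **(P4)** *If $K_i=k_iI$ and $q=q_0$, then $\beta\le2n^{-2}+Cp^{-1/2}\sum_i k_i\,\omega(X_i)$.*

These estimates yield a rate of convergence and a linear representation together.

**Theorem 4.1.** *Under (A1)–(A3) and (B1), there is an event $G$ with $\mathbb P_X(G^c)\le C\varepsilon^{-12}(p/N+\beta^2)$ such that*

$$
\mathbb E_X\big[|\hat q-q|^2\mathbf 1_G\big]\le C\varepsilon^{-6}\tau,\qquad \mathbb E_X\big[|\hat q-q+\Psi^{-1}S(q)|\,\mathbf 1_G\big]\le C\varepsilon^{-9}\tau.
$$

For a normalising factor $a>0$, which may depend on the covariates, set

$$
\eta=a\{\mathbb E_XS(q)-\Psi(q-q_0)\},\qquad \Omega=a^2\,\mathrm{Cov}_X\,S(q). \tag{4.3}
$$

We can now state the main result.

**Theorem 4.2.** *Assume (A1)–(A3) and (B1). Define $\Psi,\eta,\Omega$ by (4.2) and (4.3), and let $Z\sim\mathcal N(\eta,\Omega)$ given the covariates. Then, for every $a>0$,*

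$$
\sup_{h\in\mathcal H}\big|\mathbb E_Xh(a(\hat q-q_0))-\mathbb E_Xh(-\Psi^{-1}Z)\big|\le C\varepsilon^{-12}\left\{(1+a)\tau+\frac{a^3p^{3/2}}{N^2}\right\}. \tag{4.4}
$$

*Now let $a=(pb)^{-1}$, and assume also (A4) and (B2). Then (4.1) holds with $q=q_*$. Under (B3), it holds with $q=q_0$ as well.*

For $q=q_0$, the parameters are the mean and covariance of the normalised gradient and the mean of the truncated Hessian at the true quantile. These are the roles that DNR's Proposition 1 assigns to them. For $q=q_*$, the approximating law has mean $a(q_*-q_0)$, the normalised smoothing bias. This choice needs no smoothness of $\mu$ or $\Sigma$. We do not claim that the bias is small for a general matrix kernel.

The freedom to choose $a$ is useful because DNR's normalisation can be degenerate. Suppose that $\varepsilon$ is fixed, $N\ge cnb$, $nb^3\to\infty$, and (A4) and (B3) hold. Then Theorem 4.1 and (P4) give

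$$
(pb)^{-1}|\hat q-q_0|=O_P\big((pnb^3)^{-1/2}+p^{-1/2}\big)=o_P(1).
$$

At the finer scale $a=\sqrt N$, with $q=q_*$, the error in (4.4) is $O(p^{3/2}/\sqrt N)$.

## 5 The original Gaussian parameters: a counterexample

DNR's (A3) requires $K(x,X(t))$ to be positive definite for every $x$ and $t$. Their Section 3.2 makes it vanish when $|X(t)-x|>b$. As $b\to0$, the two requirements together force $X(t)=x$, although their (B1) gives $X(t)$ a density. Read literally, their theorem is therefore vacuous. One must allow either zero kernel matrices or kernels of unbounded support. Our (A2) allows both, and the example below covers both.

Put $m_i=K_i(\mu(X_i)-q_0)$. The parameters in DNR's equations (4.5)–(4.7) are

$$
\begin{aligned}
\eta^\circ&=(pb)^{-1}\sum_i K_i\{U(\mu(x)-q_0)-U(m_i)\},\\
\Omega^\circ&=(pb)^{-2}\sum_i K_iV(m_i)K_i\Sigma(X_i)K_iV(m_i)K_i,\\
\Psi^\circ&=\sum_i K_iV(m_i)K_i.
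\end{aligned} \tag{5.1}
$$

Let $Z^\circ\sim\mathcal N(\eta^\circ,\Omega^\circ)$. We have absorbed DNR's factors $1/n$ into the $K_i$. Neither this nor our rescaling changes the law of $(\Psi^\circ)^{-1}Z^\circ$.

Take $d=1$, $\chi=[-1,1]$, $x=0$, $b=n^{-1/5}$ and $p=\lfloor n^{19/100}\rfloor$. Let the $X_i$ be i.i.d. with density $\frac{15}{16}(1-y^2)^2$ on $\chi$, and let the errors be uniform on $[-\sqrt3,\sqrt3]$. With $e_1,e_2$ the first two coordinate vectors, set

$$
\mu(y)=ye_2,\qquad \Sigma(y)=I,\qquad u=e_1/2,\qquad K(x,y)=k\big((x-y)/b\big)I. \tag{5.2}
$$

Here $k\ge0$ is any bounded, continuous, even function with $k(0)=1$. It may be compactly supported or positive everywhere.

DNR's remaining hypotheses hold in this model:

- The covariates are predictable, on taking $X(t_i)=\epsilon_{t_{i-1}}$ in their notation. They have a differentiable density, and their dependence coefficients vanish.
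- The errors are bounded, and the responses are not supported on a line.
- Every nonzero kernel matrix has condition number one.
- We have $b^{4/3}\log n\to0$, $(\log n)^3/(nb^3)\to0$, $pb\to0$, $p^{9/8}b\to\infty$, $p^{17/8}/n\to0$ and $\log n=o(p)$.
- All observations are more than $1/4$ away from the open convex set $\{q:q_1>2\}$. The proof below shows that this set contains $q_0$ for large $n$, and contains $\hat q$ with probability tending to one.

**Theorem 5.1.** *In the model (5.2), $q_0=\rho e_1$ with $\rho\ge c\sqrt p$ for large $n$, and $|\hat q-q_0|=O_P(1)$. The matrix $\Psi^\circ$ is invertible with probability tending to one, and*

$$
-pb\,\langle e_1,(\Psi^\circ)^{-1}\eta^\circ\rangle=\big(\tfrac12+o_P(1)\big)\rho. \tag{5.3}
$$

*Consequently (4.1) fails for the parameters (5.1) and $\mathcal B_p=\{e_1/2\}$, with either conditional or unconditional expectations.*

DNR's law thus predicts an estimation error of order $\sqrt p$, while the actual error is bounded in probability. The cause is the identity $V(z)z=0$. The vectors $m_i$ are almost parallel, so $\Psi^\circ$ is almost singular. In the example, $e_1^\top\Psi^\circ e_1=O(p^{-3/2})$, whereas (P2) gives $e_1^\top\Psi e_1\ge cp^{-1/2}$. The curvature in this direction comes from the noise, which $\Psi^\circ$ leaves out. DNR's confidence bands and tests also use (5.1), and we do not attempt to repair them here.

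## 6 Proofs

The first four proofs establish the main theorem. In them the covariates are held fixed, so the $K_i$ and $q$ are deterministic and, by (A1), the $Y_i$ are independent.

**Proof of Lemma 3.2.** By scaling, assume $|z|=1$. Then $U(z)=z$, and $P=V(z)$ is the orthogonal projection onto $z^\perp$. If $z+w=0$, then $|w|=1$, $Pw=0$ and $|g|\le1$, so both bounds hold.

Otherwise $z+w=tg$, with $|g|=1$ and $|1-t|\le|w|$. The identity $g-z=w+(1-t)g$ gives the first bound. Since $Pw=tPg$ and $1-\langle g,z\rangle=\frac12|g-z|^2$,

$$
g-z-Pw=(1-t)P(g-z)-\tfrac12|g-z|^2z.
$$

By the first bound, each term on the right has norm at most $2|w|^2$. $\square$

**Proof of Proposition 1.** *(P1).* This is the standard tensorisation argument (compare Rudelson and Vershynin, 2008). Because $\xi_{11}$ has a density,

$$
m(t):=\sup_{s\in\mathbb R}\mathbb E\,e^{-t(\xi_{11}-s)^2}\le\sup_s\mathbb P(|\xi_{11}-s|\le t^{-1/4})+e^{-\sqrt t}\longrightarrow0
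$$

as $t\to\infty$. By (A3), we can fix a constant $t$ such that $\{e\,m(t)\}^p\le n^{-2}$. For every $v\in\mathbb R^p$, Markov's inequality then gives

$$
\mathbb P(|\xi_i-v|^2\le p/t)\le e^p\,\mathbb E\,e^{-t|\xi_i-v|^2}\le\{e\,m(t)\}^p\le n^{-2}.
$$

By (B1), $|Y_i-y|\ge C_0^{-1/2}|\xi_i-v|$ for $v=\Sigma^{-1/2}(X_i)(y-\mu(X_i))$. So (P1) holds with $\sigma^2=p/(C_0t)$. As $p\to\infty$, we may assume from now on that $\sigma\ge2\delta$.

*(P2).* We use the familiar principle that curvature comes from mass lying away from every line (compare Cardot et al., 2013). Let $R=2\sqrt{C_0p}$, so that $\mathbb E_X|Y_i|^2\le R^2/4$. Taking expectations in (3.3) gives

$$
\varepsilon\kappa^{-1}(|q_*|-R/2)\le\mathbb E_XM(q_*)\le\mathbb E_XM(0)\le R.
$$

The same argument applies to $q_0$. In either case $|q|\le2\kappa R/\varepsilon$.

Fix a unit vector $v$ and the line $\ell=q+\mathbb Rv$. The ball $\{|y|\le R\}$ projects onto a segment of $\ell$ of length $2R$. The part of the ball within $\sigma/2$ of $\ell$ is therefore covered by $\lceil2R/\sigma\rceil=O(1)$ balls of radius $\sigma$. By (P1), it contains $Y_i$ with probability at most $1/4$ for large $n$. Also $\mathbb P_X(|Y_i|>R)\le1/4$. Hence, with probability at least $1/2$, the vector $z=q-Y_i$ satisfies

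$$
\operatorname{dist}(z,\mathbb Rv)>\sigma/2\ge\delta,\qquad |z|\le3\kappa R/\varepsilon.
$$

On this event the $i$th indicator in (4.2) equals one, and (3.2) yields

$$
v^\top K_iV(K_iz)K_iv=\frac{|K_iv|^2\operatorname{dist}(K_iz,\mathbb RK_iv)^2}{|K_iz|^3}\ge\frac{k_i\operatorname{dist}(z,\mathbb Rv)^2}{\kappa^4|z|^3}\ge\frac{ck_i\varepsilon^3}{\sqrt p}.
$$

The left side is always nonnegative. Taking expectations and summing over $i$ proves (P2).

*(P3).* The $i$th summand $H_i$ of $H$ has operator norm at most $\kappa k_i/|q-Y_i|$, and it vanishes when $|q-Y_i|\le\delta$. By (P1) and $p\le n$,

$$
\mathbb E_X\|H_i\|_F^2\le p\kappa^2k_i^2(\sigma^{-2}+\delta^{-2}n^{-2})\le Ck_i^2.
$$

Variances of independent summands add, so (P3) follows from (3.2).

*(P4).* Let $Y_i'=\mu(x)+\Sigma^{1/2}(x)\xi_i$. It has the law of $Y_0$, and $\mathbb E_X|Y_i-Y_i'|\le\omega(X_i)$. By (3.4),

$$
\mathbb E_XS(q_0)=\sum_i k_i\,\mathbb E_X\{U(q_0-Y_i)-U(q_0-Y_i')\}.
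$$

If $|q_0-Y_i'|>\sigma$, Lemma 3.2 bounds the norm of the difference in braces by $2|Y_i-Y_i'|/\sigma$. The complementary event has probability at most $n^{-2}$, and there the norm is at most $2$. $\square$

**Proof of Theorem 4.1.** Write $S=S(q)$ and $\Delta=\hat q-q$, and put

$$
D=\|H-\Psi\|_F,\qquad L=\frac{4\kappa^2}{\sigma^2},\qquad r=\frac{2|S|}{\lambda},\qquad \theta=\frac{D+Lr}{\lambda}.
$$

Let $G$ be the event that $\theta<1/2$ and $|q-Y_i|>\sigma$ for all $1\le i\le n$. We claim that on $G$,

$$
|\Delta|\le r,\qquad |\Delta+\Psi^{-1}S|\le\theta r. \tag{6.1}
$$

For any $v$, every subgradient of $M$ at $q+v$ has the form $g=\sum_iK_i(g_i-u)$, where $g_i$ is a subgradient of $|\cdot|$ at $K_i(q-Y_i)+K_iv$. On $G$, Lemma 3.2 and (3.2) give

$$
|g-S-Hv|\le\sum_i\frac{4k_i|K_iv|^2}{|K_i(q-Y_i)|^2}\le L|v|^2,
$$

and therefore

$$
|g-S-\Psi v|\le(D+L|v|)\,|v|. \tag{6.2}
$$

Suppose that $|\Delta|>r$. Since $D+Lr<\lambda/2$, we can choose $v=t\Delta$ with $0<t<1$, $|v|>r$ and $D+L|v|<\lambda/2$. By (6.2) and (P2), any subgradient $g$ at $q+v$ satisfies

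$$
\langle g,v\rangle\ge\tfrac12\lambda|v|^2-|S||v|>0.
$$

Then $M(\hat q)\ge M(q+v)+\langle g,\Delta-v\rangle>M(q+v)$, contradicting minimality. Thus $|\Delta|\le r$. Zero is a subgradient at $\hat q$, so (6.2) with $v=\Delta$ gives $|S+\Psi\Delta|\le(D+Lr)r$. Together with (P2), this proves (6.1).

It remains to take moments. By independence and (3.2), $\mathbb E_X|S|^2\le\beta^2+N^{-1}$. Using (P2), (P3) and $L\le C/p$, we obtain

$$
\mathbb E_Xr^2\le C\varepsilon^{-6}\tau,\qquad \mathbb E_X\theta^2\le\frac{Cp}{\varepsilon^6}\left(\frac1N+\frac{\tau}{\varepsilon^6p^2}\right)\le C\varepsilon^{-12}\left(\frac pN+\beta^2\right).
$$

By (P1) and Markov's inequality, $\mathbb P_X(G^c)\le n^{-1}+4\,\mathbb E_X\theta^2$, where $n^{-1}\le p/N$. Since $p/N+\beta^2\le\tau$, the Cauchy–Schwarz inequality gives $\mathbb E_X(\theta r)\le C\varepsilon^{-9}\tau$. The theorem now follows from (6.1). $\square$

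**Proof of Theorem 4.2.** Let $W=a(q-q_0-\Psi^{-1}S(q))$. Each $h\in\mathcal H$ is bounded by one and is 1-Lipschitz, so Theorem 4.1 gives

$$
|\mathbb E_Xh(a(\hat q-q_0))-\mathbb E_Xh(W)|\le C\varepsilon^{-12}(1+a)\tau. \tag{6.3}
$$

With $U_i=U(K_i(q-Y_i))$, we have

$$
W=-\Psi^{-1}\eta+\sum_i\zeta_i,\qquad \zeta_i=-a\Psi^{-1}K_i(U_i-\mathbb E_XU_i).
$$

The $\zeta_i$ are independent and centred, and $|\zeta_i|\le2ak_i/\lambda$. Take centred Gaussian vectors $\zeta_i'$ with the same covariances, independent of each other and of the data. Then $-\Psi^{-1}\eta+\sum_i\zeta_i'$ has the law of $-\Psi^{-1}Z$. The Gaussian inequality $\mathbb E_X|\zeta_i'|^4\le3(\mathbb E_X|\zeta_i'|^2)^2$ gives $\mathbb E_X|\zeta_i'|^3\le3(2ak_i/\lambda)^3$.

Following Lindeberg (1922), replace $\zeta_i$ by $\zeta_i'$ one index at a time. At each step, expand $h$ to second order about the sum of the other terms. That sum is independent of $\zeta_i$ and $\zeta_i'$, so the terms of order at most two have equal expectations. Only the remainders contribute:

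$$
|\mathbb E_Xh(W)-\mathbb E_Xh(-\Psi^{-1}Z)|\le\frac16\sum_i\mathbb E_X(|\zeta_i|^3+|\zeta_i'|^3)\le\frac{Ca^3}{\lambda^3N^2}.
$$

Adding (6.3) and inserting the value of $\lambda$ proves (4.4).

Finally, take $a=(pb)^{-1}$ and $\varepsilon=\varepsilon_n$. By (A4), $a\ge1$ and $a^3p^{3/2}\le b^{-2}$. The double supremum in (4.1) is therefore at most

$$
C\varepsilon_n^{-12}\left\{\frac1{Nb}+\frac1{(Nb)^2}+\sup_{u\in\mathcal B_p}\frac{\beta^2}{b}\right\}.
$$

By (B2), the first two terms contribute $o_P(1)$. The third is zero for $q=q_*$. For $q=q_0$, we have $b\ge p^{-3/2}\ge n^{-2}$, so (P4) and (B3) give $\beta\le Cb$. The third term then contributes at most $C\varepsilon_n^{-12}b=o(1)$. $\square$

**Proof of Lemma 3.1.** Let $J_i=\mathbf 1\{|X_i-x|\le c_1b\}$, and let $P_i$ be its conditional expectation given the past. For large $n$ we have $P_i\ge cb^d\pi_i$. Moreover,

$$
\mathbb E(e^{-J_i}\mid\text{past})=1-(1-e^{-1})P_i\le e^{-P_i/2}.
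$$

Successive conditioning gives $\mathbb E\exp\{\sum_i(P_i/2-J_i)\}\le1$. By Markov's inequality, $\sum_iJ_i\ge\frac12\sum_iP_i-(nb^d)^{1/2}$ with probability tending to one. The result follows because $N\ge(c_1/C_1)\sum_iJ_i$. $\square$

**Proof of Theorem 5.1.** Assumptions (A1)–(A3) and (B1) hold. By Lemma 3.1, $N\ge cn^{4/5}$ with probability tending to one, and we work on this event.

*The true error.* The vector $Y_0=\xi_0$ almost surely avoids any given line, so its criterion is strictly convex and $q_0$ is unique. Invariance under sign changes of coordinates $2,\dots,p$ gives $q_0=\rho e_1$. By (3.4) and (P1),

$$
\frac12=\mathbb E\,\frac{\rho-\xi_{01}}{|\rho e_1-\xi_0|}\le\frac{\max(\rho,0)+\sqrt3}{\sigma}+n^{-2}.
$$

Hence $\rho\ge c\sqrt p$ for large $n$. Since $\omega(X_i)\le1$, (P4) gives $\beta\le Cp^{-1/2}$. Theorem 4.1, with $q=q_0$ and $\varepsilon=1/2$, now shows that $|\hat q-q_0|=O_P(1)$.

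*The predicted error.* Let $r_i=(\rho^2+X_i^2)^{1/2}$. The matrix $\Psi^\circ$ is block diagonal. On coordinates $3,\dots,p$ it equals $(\sum_ik_i/r_i)I$, and $\eta^\circ$ vanishes there. On the first two coordinates,

$$
\Psi^\circ=\sum_i\frac{k_i}{r_i^3}\begin{pmatrix}X_i^2&\rho X_i\\ \rho X_i&\rho^2\end{pmatrix},\qquad -pb\,\eta^\circ=\sum_i\frac{k_i}{r_i}\begin{pmatrix}X_i^2/(r_i+\rho)\\ X_i\end{pmatrix}.
$$

Put $\nu=(\sum_ik_iX_i^2)^{1/2}$, which is almost surely positive, and let $z_i=X_i/\nu$ and $\gamma_i=\rho/r_i$. In the equation $\Psi^\circ w=-pb\,\eta^\circ$, substitute $(w_1,w_2)=(\rho y_1,\nu y_2)$. Multiplying the first row by $\rho^2/\nu^2$ and the second by $\rho/\nu$ gives

$$
\sum_ik_i\gamma_i^3\begin{pmatrix}z_i^2&z_i\\ z_i&1\end{pmatrix}\begin{pmatrix}y_1\\ y_2\end{pmatrix}=\sum_ik_i\begin{pmatrix}z_i^2\gamma_i^2/(1+\gamma_i)\\ z_i\gamma_i\end{pmatrix}. \tag{6.4}
$$

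Here $\max_i|\gamma_i-1|\le\rho^{-2}\to0$, $\sum_ik_iz_i^2=1$ and $\sum_ik_i|z_i|\le1$. Given $|X_1|,\dots,|X_n|$, the weights are fixed and the signs of the $X_i$ are independent and symmetric. The conditional second moment of $\sum_ik_iz_i$ is therefore $\sum_ik_i^2z_i^2\le1/N$, and $\sum_ik_iz_i=o_P(1)$. Thus (6.4) reads

$$
\{I+o_P(1)\}\,y=(1/2,\,0)^\top+o_P(1).
$$

This proves invertibility and (5.3).

*A separating test function.* Fix a smooth nondecreasing function $\phi$ that vanishes on $(-\infty,0]$, has $\phi(1)>0$, and is bounded by one together with its first three derivatives. Then

$$
h_n(y)=\phi\big(y_1-\rho/(4pb)\big)
$$

belongs to $\mathcal H$, and

$$
0\le\mathbb E_Xh_n\big((pb)^{-1}(\hat q-q_0)\big)\le\mathbb P_X(|\hat q-q_0|>\rho/4)\xrightarrow{P}0.
$$

A Gaussian variable is at least its mean with probability at least $1/2$. Since $\rho/(pb)\to\infty$, (5.3) implies that

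$$
\mathbb E_Xh_n\big(-(\Psi^\circ)^{-1}Z^\circ\big)\ge\phi(1)/2
$$

with probability tending to one. So (4.1) fails. As $h_n$ is deterministic, nonnegative and bounded, the gap persists when either expectation is made unconditional. $\square$
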